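\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{datainput}{Data Input}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ket}[1]{\lvert #1\rangle}

\title{Optimal Quantum Algorithms for Sparse Online Learning\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse online logistic regression, support vector machines (SVMs) and least squares admit regret $O(1/\sqrt T)$ over $T$ rounds. In dimension $d$, Lim, Qiu, Rebentrost and Wang (2024) attained this regret in quantum time $\tilde O(T^{5/2}\sqrt d)$, against $O(Td)$ classically, and asked whether the worse dependence on $T$ is avoidable. We show that in high dimension it is. Our first algorithm has the same high-probability regret guarantee, even against an adaptive adversary, and takes time $\tilde O(T\sqrt d+T^{11/4})$. For data fixed in advance, our second algorithm has expected regret $O(1/\sqrt T)$ for logistic regression and least squares in expected time $\tilde O(\sqrt{Td}+T^{5/2})$, and it writes down all its weight vectors classically. We prove quantum lower bounds of $\Omega(T\sqrt d)$ and $\Omega(\sqrt{Td})$ for the two settings. Both algorithms are therefore optimal up to logarithmic factors when $d\ge T^4$.
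\end{abstract}

\section{Introduction}
Logistic regression, the SVM and least squares all predict a label $y$ from an inner product $z=w\cdot x$ of a weight vector and an example in $\mathbb R^d$. They differ in the loss $h(z,y)$, which is $\ln(1+e^{-yz})$, $\max\{0,1-yz\}$ and $(z-y)^2$, respectively. When $d$ is large, one wants a sparse $w$, and one would like to find it without reading the examples in full.

\paragraph{The online learning framework.}
In round $t=1,\dots,T$, the learner holds a vector $w^{(t)}$ and is given access to an example $x^{(t)}$. It announces a prediction $\tilde y^{(t)}\approx w^{(t)}\cdot x^{(t)}$, sees the label $y^{(t)}$, and chooses $w^{(t+1)}$. Write $h_t(z)=h(z,y^{(t)})$. Following Langford, Li and Zhang~\cite{LLZ09}, sparsity is encouraged by a fixed sequence of gravity parameters $g^{(t)}\ge0$ and a threshold $\theta\in(0,\infty]$. The per-step regret against $u\in\mathbb R^d$ is
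\begin{equation}\label{eq:reg}
\Reg(u)=\frac1T\sum_{t=1}^T\Big[h_t(\tilde y^{(t)})-h_t(u\cdot x^{(t)})
+g^{(t)}\sum_{j=1}^d I^{(t+1)}_j\big(|w^{(t+1)}_j|-|u_j|\big)\Big],
\end{equation}
where $I_j^{(t)}$ is the indicator of $|w^{(t)}_j|\le\theta$. For $\theta=\infty$ this is the regret of the $\ell_1$-regularized loss.

\begin{assumption}\label{ass}
All examples satisfy $\|x^{(t)}\|_2\le1$. Each $h_t$ is nonnegative, convex and $L$-Lipschitz for a constant $L\ge1$, and $h_t(0)\le1$.
\end{assumption}

A bound $\|x^{(t)}\|_2\le C$ reduces to this by rescaling, which replaces $\|u\|_2$ by $C\|u\|_2$ in our results. We call the loss \emph{smooth} if $h_t'$ is $\beta$-Lipschitz for a constant $\beta$. The three problems are covered as follows.
\begin{itemize}
\item Logistic regression: $y\in\{\pm1\}$, $L=1$ and $\beta=1/4$.
\item SVM: $y\in\{\pm1\}$ and $L=1$.
\item Least squares: for $|y|\le1$, we train with $h(z,y)=\mathrm{Hub}_2(z-y)$ and clip the announced prediction to $[-1,1]$. Here $\mathrm{Hub}_D(r)$ is $r^2$ for $|r|\le D$ and $2D|r|-D^2$ otherwise, so $L=4$ and $\beta=2$. Since $(\mathrm{clip}(z)-y)^2\le h(z,y)\le(z-y)^2$, a regret bound for $h$ is also one for the square loss.
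\end{itemize}

Truncated gradient descent~\cite{LLZ09} has regret $O(1/\sqrt T)$ against comparators of constant norm and takes time $O(Td)$. Lim, Qiu, Rebentrost and Wang~\cite[Theorems 5.1--5.3]{LQRW24} obtained this regret in quantum time $\tilde O(T^{5/2}\sqrt d)$, and proposed their algorithm for $d\ge\tilde\Omega(T^5)$. We know of no later improvement. They left open whether the gain in $d$ must be paid for in $T$.

\paragraph{Main contribution.}
We determine the quantum complexity of this problem for $d\ge T^4$, up to logarithmic factors. The answer depends on whether the data may react to the learner (an \emph{adaptive} adversary) or are an arbitrary sequence fixed in advance (an \emph{oblivious} adversary). Table~\ref{tab} lists the bounds.

\begin{table}[ht]
\centering
\caption{Summary of results, for regret $O(1/\sqrt T)$ against comparators of constant norm. Lower bounds count queries and assume $d\ge2T$. The starred bound is for learners that predict with a weight vector, as in the framework above. The other two hold for all learners.}\label{tab}
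\smallskip
\begin{tabular}{lllll}
\toprule
Adversary & Problem & \cite{LQRW24} & Our time & Our lower bound\\
\midrule
Adaptive & All three & $\tilde O(T^{5/2}\sqrt d)$ & $\tilde O(T\sqrt d+T^{11/4})$ & $\Omega(T\sqrt d)$\\
Oblivious & Logistic regression & $\tilde O(T^{5/2}\sqrt d)$ & $\tilde O(\sqrt{Td}+T^{5/2})$ & $\Omega(\sqrt{Td})$\\
Oblivious & Least squares & $\tilde O(T^{5/2}\sqrt d)$ & $\tilde O(\sqrt{Td}+T^{5/2})$ & $\Omega(\sqrt{Td})$\\
Oblivious & SVM & $\tilde O(T^{5/2}\sqrt d)$ & $\tilde O(T\sqrt d+T^{3})$ & $\Omega(T\sqrt d)^*$\\
\bottomrule
\end{tabular}
\end{table}

The first row (Theorem~\ref{thm:adaptive}) holds with high probability. As in~\cite{LQRW24}, the algorithm runs truncated gradient descent implicitly and predicts to accuracy $1/(2\sqrt T)$. In the other rows (Theorem~\ref{thm:oblivious}), regret and time are in expectation. There the predictions are exact, and the weight vectors are classical lists whose expected length is bounded independently of $d$. Neither algorithm uses quantum random access memory beyond the input oracles. The lower bounds are Theorem~\ref{thm:lower}.

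\paragraph{Techniques.}
A prediction in~\cite{LQRW24} costs the product of three factors: $\sqrt d$ for searching the coordinates, $\sqrt T$ for accuracy, and $T$ for recomputing a weight from the past examples. We detach the last factor from $\sqrt d$ by amplifying the entries of the current example, one magnitude at a time, before any weight is computed. The factor $\sqrt T$ then multiplies $\sqrt d$ only on account of weights larger than about $1/\sqrt T$. We keep those in a classical table. A weight can grow that large only if its feature has accumulated constant $\ell_1$-mass, so a search costing about $\sqrt d$ per round finds it in time.

Our second algorithm samples features in proportion to their accumulated mass and learns only on the sample. It competes with an unbiased sparsification of $u$. A smooth loss is sensitive only to the variance of this sparsification, which is why the equivalent of about $\sqrt T$ searches suffices. Sampling probabilities change over time, so each coordinate has to be restarted repeatedly. Done naively, this costs a logarithmic factor in the regret. We remove that factor by oversampling small entries, which are cheaper to find, and by making each weight a cubic function of its accumulated gradient.

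\paragraph{Applications.}
For independent samples from a distribution or a data set, averaging the iterates gives an offline algorithm. Against comparators of constant norm, it reaches expected excess $\ell_1$-regularized risk $\epsilon$ in time $\tilde O(\sqrt d/\epsilon+\epsilon^{-3})$ for logistic regression and least squares, and $\tilde O(\sqrt d/\epsilon^2+\epsilon^{-4})$ for the SVM. The output is an explicit sparse vector. The corresponding bound in~\cite{LQRW24} is $\tilde O(\sqrt d/\epsilon^5)$, with implicit output.

\section{Related Work}
The closest work is~\cite{LQRW24}, from which we take the problem, the input model, and the recomputation of weights from past examples. Implicit weights also appear in the quantum classifiers of Li, Chakrabarti and Wu~\cite{LCW19}. Those build on Clarkson, Hazan and Woodruff~\cite{CHW12}, whose $\ell_2$-sampling estimator for inner products we use. Amplifying with a cheap oracle before calling an expensive one was studied by Kimmel, Lin and Lin~\cite{KLL15}. Our table of large weights adapts the sample-and-hold idea of Estan and Varghese~\cite{EV03}.

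In the classical setting, Hazan and Koren~\cite{HK12} learn from few attributes per example, and Kukliansky and Shamir~\cite{KS14} sample attributes according to their second moments. Sparsifying a comparator by sampling is Maurey's argument; see~\cite{SSZ10} for its use in learning. That about $\sqrt T$ random features suffice for least squares on $T$ independent samples is known from Rudi and Rosasco~\cite{RR17}. Our cubic update uses the potential method of parameter-free online learning~\cite{MO14}, and it truncates a dual variable as Shalev-Shwartz and Tewari do~\cite{ST11}. Peng and Zhang~\cite{PZ23} separate oblivious from adaptive adversaries when the resource is memory.

In the offline quantum setting, Chen and de Wolf~\cite{CdW23} show that ridge regression needs a number of queries linear in $d$. Their output must lie in the unit ball. Here, as in~\cite{LLZ09,LQRW24}, the learner's norm is unconstrained, so there is no conflict. Quantum online convex optimization with function-value oracles~\cite{HYZL20} is a different access model.

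\section{Preliminaries}
\paragraph{Notations.}
We write $[d]=\{1,\dots,d\}$ and $e_j$ for the $j$-th standard basis vector. The notation $\tilde O$ hides factors polylogarithmic in $d$, $T$ and the inverse failure probability. Constants may depend on $L$ and $\beta$. Throughout, $\eta=1/\sqrt T$, and $c_t$ is a subgradient of $h_t$ at $\tilde y^{(t)}$, so $|c_t|\le L$.

\paragraph{Quantum computational model.}
Time counts queries, elementary gates and classical operations. We adopt the arithmetic model of~\cite{LQRW24}, in which elementary arithmetic has unit cost and rounding is ignored. A learner is a classically controlled quantum algorithm. In the lower bounds it may keep quantum memory between rounds. A \emph{use} of a circuit is a possibly controlled application of the circuit or its inverse.

\paragraph{Truncated gradient descent.}
Let $\mathcal T(z,\alpha,\theta)=\operatorname{sign}(z)\max\{|z|-\alpha,0\}$ if $|z|\le\theta$, and $\mathcal T(z,\alpha,\theta)=z$ otherwise. The update of~\cite{LLZ09} starts from $w^{(1)}=0$ and sets
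\begin{equation}\label{eq:tgd}
w^{(t+1)}_j=\mathcal T\big(w^{(t)}_j-\eta c_tx^{(t)}_j,\ \eta g^{(t)},\ \theta\big).
\end{equation}

\section{Quantum Algorithms}\label{sec:alg}
\subsection{Quantum input and output model}
\begin{datainput}[\cite{LQRW24}]
From round $t$ onward, the learner may query a unitary that writes the entries of $x^{(t)}$, mapping $\ket j\ket0$ to $\ket j\ket{x^{(t)}_j}$.
\end{datainput}
Algorithm~\ref{alg:1} represents $w^{(t)}$ by the numbers $c_1,\dots,c_{t-1}$. Replaying~\eqref{eq:tgd} reversibly gives coherent access to its entries with $O(t)$ queries and arithmetic operations~\cite[Lemma 4.5]{LQRW24}. Algorithm~\ref{alg:2} lists the nonzero entries of $w^{(t)}$.

The algorithm of~\cite{LQRW24} also prepares a weight state and estimates the penalty in~\eqref{eq:reg} in every round. We omit these steps, which affect neither predictions nor updates; its predictions alone account for the $T^{5/2}\sqrt d$ bound. Our regret bounds concern the exact penalty.

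\subsection{Quantum subroutines}
We rely on two known results.

\begin{fact}[Amplitude amplification and estimation~\cite{BHMT02}]\label{fact:aa}
Suppose that measuring the output of a unitary circuit gives a successful outcome with probability $\sin^2\vartheta$, where $\vartheta\in[0,\pi/2]$. For odd $m$, a circuit with $m$ uses of it multiplies the probability of every successful outcome by $\sin^2(m\vartheta)/\sin^2\vartheta$. Also, $O(\zeta^{-1}\log(2/\delta))$ uses suffice to estimate $\vartheta$ within $\zeta\le1$ with probability $1-\delta$.
\end{fact}

\begin{fact}[Mean estimation~\cite{Mon15}]\label{fact:mean}
If the real-valued measured output of a unitary circuit has variance at most a known $M^2$, its mean can be estimated within $\zeta\le M$ with probability $1-\delta$ from $(M/\zeta)\operatorname{polylog}(2M/(\zeta\delta))$ uses.
\end{fact}

The next four lemmas are proved in Appendix~\ref{app:4}. In them, $x$ is a vector with $\|x\|_2\le1$ given by an input oracle. The vector $v$ has entries that can be computed coherently in time $\tilde O(T)$, and $\|v\|_2\le V$ for a known $V\in[\sqrt T,2T]$. The time bounds hold even if this promise on $v$ fails.

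\begin{lemma}[Calibrated amplification]\label{lem:amp}
If a circuit succeeds with probability at most $\Gamma^{-2}$ for a known $\Gamma\ge1$, then $O(\Gamma)$ uses multiply the probabilities of all successful outcomes by a common factor $\lambda\Gamma^2$, where $\lambda\in[1/25,1]$. With $O(\zeta^{-1}\log(2/\delta))$ uses of the amplified circuit, $\lambda$ can be estimated within $\zeta\le1$ with probability $1-\delta$.
\end{lemma}

\begin{lemma}[Level sampler]\label{lem:sampler}
Let $0\le\ell'<\ell\le1$ and $P=\{j:\ell'<|x_j|\le\ell\}$. There is a circuit running in time $\tilde O(1+\ell\sqrt d)$ that outputs each $j\in P$ with probability $\lambda x_j^2$ and otherwise reports failure. The factor $\lambda\in[1/25,1]$ can be estimated as in Lemma~\ref{lem:amp}.
\end{lemma}

By the \emph{levels down to $\mu$} we mean $\ell=1,\frac12,\frac14,\dots$, ending with the first $\ell\le\mu$. Level $\ell$ has the set $P_\ell=\{j:\ell/2<|x_j|\le\ell\}$, except that the last level has $P_\ell=\{j:0<|x_j|\le\ell\}$.

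\begin{lemma}[Inner product over small weights]\label{lem:light}
The sum $\sum_{j:|v_j|\le1}v_jx_j$ can be estimated within $1/(2L)$, with probability $1-\delta$, in time $\tilde O(\sqrt d+VT)$.
\end{lemma}

\begin{lemma}[Search for large weights]\label{lem:search}
For $\Lambda\ge1$, in time $\tilde O(\Lambda(\sqrt d+VT))$ one can produce a list of pairs $(j,v_j)$ with $|v_j|>1/2$. Each $j$ with $|v_j|>1/2$ and $|x_j|>1/(4T)$ is missed with probability at most $e^{-\Lambda|x_j|}$.
\end{lemma}

\subsection{Quantum algorithm for an adaptive adversary}
Algorithm~\ref{alg:1} works with $v^{(t)}=w^{(t)}/(\eta L)$, where $w^{(t)}$ follows~\eqref{eq:tgd}.

\begin{algorithm}[H]
\caption{Truncated gradient descent with a table of large weights}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $V=2T^{3/4}$ and $\Lambda=4\ln(2dT^2/\delta)$. Start with an empty table $S$.
\FOR{$t=1$ to $T$}
\STATE Compute the sum of $v^{(t)}_jx^{(t)}_j$ over $j\in S$ with $|v^{(t)}_j|>1$.
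\STATE Add the estimate of Lemma~\ref{lem:light} for $(v^{(t)},x^{(t)})$, with failure probability $\delta/(2T)$.
\STATE Let $\tilde y^{(t)}$ be $\eta L$ times the result. Receive $y^{(t)}$ and record $c_t$.
\STATE Compute $v^{(t+1)}_j$ for $j\in S$, and delete the entries with $|v^{(t+1)}_j|\le1/2$.
\STATE Insert the list of Lemma~\ref{lem:search} for $(v^{(t+1)},x^{(t)})$ into $S$.
\STATE If $|S|>4V^2$, give up and predict $0$ in all later rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Quantum algorithm for an oblivious adversary}
Fix $H\in[1,T]$ and let $\phi(z)=\min\{|z|,Hz^2\}$. For a coordinate $j$, put
\[
A^{(t)}_j=\sum_{s\le t}\phi(x^{(s)}_j),\qquad B^{(t)}_j=\sum_{s\le t}(x^{(s)}_j)^2 .
\]
The \emph{checkpoints} $\tau_1<\tau_2<\cdots$ of $j$ are defined from $\tau_0=0$ by letting $\tau_{k+1}$ be the first $t>\tau_k$ with $B^{(t)}_j>4A^{(\tau_k)}_j$. \emph{Epoch $k$} consists of the rounds after $\tau_k$, up to and including $\tau_{k+1}$, or up to $T$ if there is no further checkpoint. These notions depend only on the examples.

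Within an epoch we use the following \emph{cubic rule}, with rate $\nu>0$ and reserve $R_0>0$. Its state $(G,R)$ starts at $(0,R_0)$, and its weight is $W(G,R)=\nu G(G^2+R)/R_0$. Given a gradient $\gamma$ and gravity $g$, it sets $G'=G-\gamma$ and moves to
\[
R^+=R-5\gamma^2,\qquad
G^+=\begin{cases}\mathcal T(G',g,\infty)&\text{if }|W(G',R^+)|\le\theta,\\ G'&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Cubic rule]\label{lem:cubic}
Let $w_1,\dots,w_{n+1}$ be the weights produced on gradients $\gamma_1,\dots,\gamma_n$ with $10\sum_t\gamma_t^2\le R_0$ and gravities $g_t\ge0$. Let $I_t$ indicate $|w_t|\le\theta$. For every $u\in\mathbb R$,
\[
\sum_{t=1}^n\big[\gamma_t(w_t-u)+g_tI_{t+1}(|w_{t+1}|-|u|)\big]
\le\frac{5\nu}2\sum_{t=1}^n\gamma_t^2+\min\Big\{\frac{u^2}\nu,\Big(\frac{u^4R_0}{\nu}\Big)^{1/3}\Big\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:cubic}. The second entry of the minimum is what makes restarts affordable.

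\begin{algorithm}[H]
\caption{Sparse online learning on sampled features}\label{alg:2}
\begin{algorithmic}[1]
\STATE Set $\rho=\ln(eT)/\sqrt T$ for a smooth loss and $\rho=\ln(eT)$ otherwise. Start with $S=\emptyset$. A coordinate with no running cubic rule has weight $0$.
\FOR{$t=1$ to $T$}
\STATE Read $x^{(t)}_j$ for $j\in S$ and predict $\tilde y^{(t)}=w^{(t)}\cdot x^{(t)}$. Receive $y^{(t)}$.
\STATE Give the gradient $c_tx^{(t)}_j$ and gravity $g^{(t)}$ to the running rule of each $j$ that has one.
\STATE For each level $\ell$ down to $1/H$, draw an independent Poisson number with mean $\rho/(2\ell)$, and run the sampler of Lemma~\ref{lem:sampler} on $x^{(t)}$ and $P_\ell$ that many times.
\STATE Add every new sampled index $j$ to $S$, and read $x^{(1)}_j,\dots,x^{(t)}_j$ to find its checkpoints.
\STATE For each $j\in S$ with a checkpoint at $t$, discard any running rule and start a new one with $\nu=\eta/\min\{1,\rho A^{(t)}_j\}$ and $R_0=10L^2(4A^{(t)}_j+1)$.
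\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence and Time Complexity Analysis}\label{sec:analysis}
The three theorems of this section are proved in Appendix~\ref{app:5}.

\subsection{Adaptive adversary}
\begin{theorem}[Regret against an adaptive adversary]\label{thm:adaptive}
Let Assumption~\ref{ass} hold and let $\delta\in(0,1)$. Each example and label may depend on all earlier measurement outcomes of the learner. Algorithm~\ref{alg:1} takes time $\tilde O(\sqrt d+T^{7/4})$ in every round. With probability at least $1-\delta$, it satisfies $|\tilde y^{(t)}-w^{(t)}\cdot x^{(t)}|\le1/(2\sqrt T)$ for all $t$, and
\[
\Reg(u)\le\frac{\|u\|_2^2+L^2+L}{2\sqrt T}\qquad\text{for all }u\in\mathbb R^d .
\]
\end{theorem}

\begin{remark}
For least squares, \cite{LQRW24} assumes $|y^{(t)}-w^{(t)}\cdot x^{(t)}|\le D$ for a constant $D$, in place of bounded labels. Under that assumption we can use $\mathrm{Hub}_{D+1}$ without clipping, since it agrees with the square loss at every accurate prediction. The proof needs $h_t(0)\le1$ only to bound $\|v^{(t)}\|_2$. The bound $V=T$ always holds, and gives the same conclusion in total time $\tilde O(T\sqrt d+T^3)$.
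\end{remark}

\subsection{Oblivious adversary}
\begin{theorem}[Regret against an oblivious adversary]\label{thm:oblivious}
Fix any sequence of examples and labels satisfying Assumption~\ref{ass}. For every $u\in\mathbb R^d$, Algorithm~\ref{alg:2} satisfies
\[
\E\,\Reg(u)=O\Big(\frac{1+\|u\|_2^2\ln(eT/H)}{\sqrt T}\Big).
\]
For a smooth loss, its expected time is $\tilde O(\sqrt{Td}+HT^{3/2})$, and all its weight vectors are supported on one set of expected size $\tilde O(H\sqrt T)$. Without smoothness, these bounds are $\tilde O(T\sqrt d+HT^2)$ and $\tilde O(HT)$.
\end{theorem}

Taking $H=T$ gives Table~\ref{tab}. Taking $H=1$ gives time $\tilde O(\sqrt{Td}+T^{3/2})$ for smooth losses, at the price of one logarithm in the regret.

For the offline applications, take $H=1$, $\theta=\infty$, $g^{(t)}=g$ and $T=\tilde\Theta(\epsilon^{-2})$. Let $F(w)=\E\,h(w\cdot x,y)+g\|w\|_1$ and $\bar w=\frac1T\sum_tw^{(t)}$. The vector $w^{(t)}$ is independent of the $t$-th sample, and $\sum_t\|w^{(t)}\|_1\le\sum_t\|w^{(t+1)}\|_1$ because $w^{(1)}=0$. Convexity therefore gives $\E F(\bar w)-F(u)\le\E\,\Reg(u)\le\epsilon$ for $u$ of constant norm.

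\subsection{Lower bounds}
Call a learner \emph{$\epsilon$-linear} if there are vectors $w^{(t)}$, determined by the examples, labels and classical outcomes of the rounds before $t$, such that $|\tilde y^{(t)}-w^{(t)}\cdot x^{(t)}|\le\epsilon$ with probability at least $0.99$ for each $t$. The vectors may be implicit.

\begin{theorem}[Query lower bounds]\label{thm:lower}
Let $T^{-1/2}\le\epsilon\le1/1200$, $d\ge2T$ and $g^{(t)}=0$. Consider a quantum learner that makes at most $Q$ queries in expectation against every adversary.
\begin{enumerate}[(i)]
\item For any of the three problems, suppose that against every adaptive adversary it achieves $\sup_{\|u\|_2\le1}\Reg(u)\le\epsilon$ with probability at least $2/3$. Then $Q=\Omega(\sqrt d/\epsilon^2)$. This holds even if only the labels are adaptive.
\item For logistic regression or least squares, suppose that $\E\,\Reg(u)\le\epsilon$ for every fixed sequence and every $\|u\|_2\le1$. Then $Q=\Omega(\sqrt d/\epsilon)$.
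\item For the SVM, suppose that it is $\epsilon$-linear and that $\frac1T\sum_t\E[h_t(w^{(t)}\cdot x^{(t)})-h_t(u\cdot x^{(t)})]\le\epsilon$ for every fixed sequence and every $\|u\|_2\le3$. Then $Q=\Omega(\sqrt d/\epsilon^2)$.
\end{enumerate}
For classical learners, the same bounds hold with $d$ in place of $\sqrt d$.
\end{theorem}

Setting $\epsilon=K/\sqrt T$ for any constant $K\ge1$ gives the last column of Table~\ref{tab}. The comparators in the proof have $\|u\|_1\le3\sqrt T$, so these bounds persist for positive gravity up to $1/T$.

\section{Discussion and Conclusion}
For $d\ge T^4$, the quadratic quantum speedup in the dimension requires no polynomial loss in $T$. The complexity is $\tilde\Theta(T\sqrt d)$ against an adaptive adversary. For smooth losses and expected regret on a fixed sequence, it drops to $\tilde\Theta(\sqrt{Td})$.

Several questions remain. We have not shown that the additive powers of $T$ are necessary, so the complexity in moderate dimension is open. We do not know whether $\tilde O(\sqrt{Td})$ is achievable with high probability, or for the SVM by a learner that is not linear. Finally, large gravity makes the problem easier, and it would be interesting to find the exact dependence on it.

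\appendix
\section{Omitted Proofs in Section~\ref{sec:alg}}\label{app:4}

\subsection{Proof of Lemma~\ref{lem:amp}}
Let $m$ be the largest odd integer at most $\Gamma$, so $m\ge\Gamma/3$. With $\vartheta$ as in Fact~\ref{fact:aa}, put $\varphi=m\vartheta\le\frac\pi2m\sin\vartheta\le\frac\pi2$. Amplification multiplies the probabilities by $m^2f(\varphi)^2$, where
\[
f(\varphi)=\frac{\sin\varphi}{m\sin(\varphi/m)}=\frac1m\sum_{|k|<m/2}\cos(2k\varphi/m),\qquad f(0)=1 .
\]
The first expression gives $f\ge2/\pi$ on $[0,\pi/2]$. The second shows that $f\le1$ and that $f$ is $1$-Lipschitz. Hence $\lambda=(m/\Gamma)^2f(\varphi)^2$ lies in $[4/(9\pi^2),1]\subset[1/25,1]$ and is a known $2$-Lipschitz function of $\varphi$. The amplified circuit succeeds with probability $\sin^2\varphi$, so Fact~\ref{fact:aa} estimates $\varphi$, and thus $\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:sampler}}
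Let $\bar\ell=\max\{\ell,d^{-1/2}\}$ and $\Gamma=\bar\ell\sqrt d\ge1$. Prepare the uniform superposition over $j$ and query $x_j$. For $j\in P$, rotate a flag so that success has amplitude $|x_j|/\bar\ell$. Each $j\in P$ is then a successful outcome with probability $x_j^2/\Gamma^2$. These probabilities sum to at most $\Gamma^{-2}$, so Lemma~\ref{lem:amp} applies. \qed

\subsection{Proof of Lemma~\ref{lem:light}}
Let $\bar v_j=v_j$ if $|v_j|\le1$, and $\bar v_j=0$ otherwise. Use the $N=O(\log 2V)$ levels down to $1/V$. It suffices to estimate each $s_\ell=\sum_{j\in P_\ell}\bar v_jx_j$ within $1/(2LN)$.

Put $M_\ell=\min\{V,2/\ell\}$. Then $\sum_{j\in P_\ell}\bar v_j^2\le M_\ell^2$: the last level has $M_\ell=V$, and every other level has $|P_\ell|\le4/\ell^2$. In particular, $|s_\ell|\le M_\ell$.

Run the level sampler, and then output $Y=\bar v_j/x_j$ on outcome $j$ and $Y=0$ on failure. This circuit computes $v_j$ only once, so it takes time $\tilde O(\ell\sqrt d+T)$. It satisfies $\E Y=\lambda s_\ell$ and $\E Y^2\le M_\ell^2$. With $\zeta=1/(100LN)$, estimate $\E Y$ within $\zeta$ by Fact~\ref{fact:mean}. Estimate $\lambda$ within $\zeta/M_\ell$ and project that estimate onto $[1/25,1]$. Allow each estimate failure probability $\delta/(2N)$. Their quotient is within $50\zeta=1/(2LN)$ of $s_\ell$. The level takes time $\tilde O(M_\ell(\ell\sqrt d+T))=\tilde O(\sqrt d+VT)$. \qed

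\subsection{Proof of Lemma~\ref{lem:search}}
Treat each $\ell=2^{-i}\in(1/(4T),1]$ separately, with $P=\{j:\ell/2<|x_j|\le\ell\}$. The level sampler outputs each $j\in P$ with probability between $\ell^2/100$ and $\ell^2$. Compute $v_j$, and declare success only if $|v_j|>1/2$. At most $4V^2$ indices qualify, so the success probability is at most $\Gamma^{-2}$ for $\Gamma=\max\{1,1/(2\ell V)\}$.

By Lemma~\ref{lem:amp}, a circuit running in time $\tilde O(\Gamma(\ell\sqrt d+T))$ outputs each qualifying pair $(j,v_j)$ with probability at least $\ell^2\Gamma^2/2500$. Run it $n=\lceil2500\Lambda/(\ell\Gamma^2)\rceil$ times. A qualifying $j\in P$ is missed with probability at most $e^{-\Lambda\ell}\le e^{-\Lambda|x_j|}$.

Since $V^2\ge T$, we have $1/(\ell\Gamma^2)=\min\{1/\ell,4\ell V^2\}\ge1$. Therefore $n\Gamma=O(\Lambda\min\{1/\ell,V\})$, and the level takes time $\tilde O(\Lambda(\sqrt d+VT))$. There are $O(\log2T)$ levels. \qed

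\subsection{Proof of Lemma~\ref{lem:cubic}}\label{app:cubic}
The hypothesis keeps $R\ge R_0/2$. The potential $\Phi(G,R)=\nu(G^2+R)^2/(4R_0)$ is then convex in $G$, with derivative $W(G,R)$. Consider one step and put $U=G^2+R$. We have
\begin{align*}
(G'^2+R^+)^2&=U^2-4UG\gamma-8U\gamma^2+(2G\gamma+4\gamma^2)^2\\
&\le U^2-4UG\gamma-8\gamma^2(R-4\gamma^2)\le U^2-4UG\gamma .
\end{align*}
Thus $\Phi(G',R^+)\le\Phi(G,R)-\gamma w$, where $w=W(G,R)$.

Let $w^+=W(G^+,R^+)$ and $\Delta=G'-G^+$, and let $I$ indicate $|w^+|\le\theta$. Since $W$ is odd and increasing in $G$, we have $I=1$ exactly when the truncating branch is taken. Hence $|\Delta|\le gI$ and $w^+\Delta=gI|w^+|$. Convexity gives $\Phi(G',R^+)\ge\Phi(G^+,R^+)+w^+\Delta$. Also $-\gamma u-gI|u|\le-(\gamma+\Delta)u=u(G^+-G)$. Combining these,
\[
\gamma(w-u)+gI(|w^+|-|u|)\le\Phi(G,R)-\Phi(G^+,R^+)+u(G^+-G).
\]
Sum over the steps, and let $(G,R)$ now be the final state. Using $R_0^2-R^2\le10R_0\sum_t\gamma_t^2$, the total is at most
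\[
\frac{\nu(R_0^2-R^2-2RG^2-G^4)}{4R_0}+uG
\le\frac{5\nu}2\sum_t\gamma_t^2+uG-\frac{\nu G^2}4-\frac{\nu G^4}{4R_0}.
\]
Dropping either negative term and maximizing over $G$ gives the two bounds. \qed

\section{Omitted Proofs in Section~\ref{sec:analysis}}\label{app:5}

\subsection{Proof of Theorem~\ref{thm:adaptive}}
\paragraph{Time.}
The subroutines cost $\tilde O(\sqrt d+VT)$ per round, and maintaining the table costs $\tilde O(V^2)$. With $V=2T^{3/4}$, this is $\tilde O(\sqrt d+T^{7/4})$.

\paragraph{Norm of the iterates.}
Call round $t$ \emph{accurate} if $|\tilde y^{(t)}-w^{(t)}\cdot x^{(t)}|\le\eta/2$. Convexity gives $-c_t\tilde y^{(t)}\le h_t(0)-h_t(\tilde y^{(t)})\le1$. Truncation does not increase magnitudes, so an accurate round satisfies
\[
\|w^{(t+1)}\|_2^2\le\|w^{(t)}\|_2^2+2\eta+\eta^2L+\eta^2L^2 .
\]
If rounds $1,\dots,t$ are accurate, it follows that $\|v^{(t+1)}\|_2^2\le2T^{3/2}+2T\le V^2$.

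\paragraph{Accuracy.}
Put $\xi^{(r)}_j=|x^{(r)}_j|$ if the search of round $r$ is performed, $\|v^{(r+1)}\|_2\le V$, $|v^{(r+1)}_j|>1/2$ and $|x^{(r)}_j|>1/(4T)$. Otherwise put $\xi^{(r)}_j=0$. There are two bad events.
\begin{enumerate}[(a)]
\item Some call to Lemma~\ref{lem:light} fails although $\|v^{(t)}\|_2\le V$. This has probability at most $\delta/2$.
\item For some $j$ and $s\le t$, we have $\sum_{r=s}^t\xi^{(r)}_j\ge1/4$, but no search in rounds $s,\dots,t$ lists $j$.
\end{enumerate}
The value $\xi_j^{(r)}$ is determined before the search of round $r$. By Lemma~\ref{lem:search}, the product of $e^{\Lambda\xi_j^{(r)}}$ and the indicator that $j$ is not listed in that round has conditional mean at most $1$. Multiplying over $r=s,\dots,t$, and applying Markov's inequality and a union bound, shows that (b) has probability at most $dT^2e^{-\Lambda/4}=\delta/2$.

Suppose that neither event occurs. Round 1 is accurate because $v^{(1)}=0$. Assume that rounds $1,\dots,t$ are accurate. The norm bound then holds through $v^{(t+1)}$, so $|S|\le4V^2$ and the algorithm has not given up. Consider $j$ with $|v^{(t+1)}_j|>1$, and let $s\le t$ be the last time with $|v^{(s)}_j|\le1/2$. Since $|v^{(r+1)}_j|\le|v^{(r)}_j|+|x^{(r)}_j|$, we have $\sum_{r=s}^t|x^{(r)}_j|>1/2$. Entries of size at most $1/(4T)$ contribute at most $1/4$, so $\sum_{r=s}^t\xi_j^{(r)}>1/4$. Hence $j$ was listed in one of these rounds, and by the choice of $s$ it has not been deleted since. The table therefore contains every $j$ with $|v^{(t+1)}_j|>1$. The error in round $t+1$ is at most $\eta L/(2L)=\eta/2$. By induction, all rounds are accurate.

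\paragraph{Regret.}
We repeat the argument of~\cite{LLZ09}, allowing for inexact predictions. Let $z'=z-\eta\gamma$ and $z^+=\mathcal T(z',\eta g,\theta)$, and let $I$ indicate $|z^+|\le\theta$. Then $|z'-z^+|\le\eta gI$ and $(z'-z^+)z^+=\eta gI|z^+|$. Hence $(z'-u_j)^2\ge(z^+-u_j)^2+2\eta gI(|z^+|-|u_j|)$, which rearranges to
\[
\gamma(z-u_j)+gI(|z^+|-|u_j|)\le\frac{(z-u_j)^2-(z^+-u_j)^2}{2\eta}+\frac{\eta\gamma^2}2 .
\]
Sum this over $t$ and $j$, with $z=w^{(t)}_j$ and $\gamma=c_tx^{(t)}_j$. Convexity and accuracy give $h_t(\tilde y^{(t)})-h_t(u\cdot x^{(t)})\le c_t(w^{(t)}-u)\cdot x^{(t)}+L\eta/2$. Therefore $\Reg(u)\le\|u\|_2^2/(2\eta T)+\eta L^2/2+L\eta/2$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:oblivious}}
When one coordinate $j$ is under discussion, write
\[
a_k=A_j^{(\tau_k)},\qquad b_k=B_j^{(\tau_k)},\qquad B=B_j^{(T)},\qquad r=|u_j|\sqrt T .
\]
Summed over $j$, the values $B$ total at most $T$, and the values $r^2$ total $T\|u\|_2^2$. Since $z^2\le\phi(z)\le1$ for $|z|\le1$, we have $b_k\le a_k\le T$. Also $b_{k+1}>4a_k$. So both sequences grow by a factor of more than $4$ at each checkpoint.

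\paragraph{Sampling and time.}
For $j\in P_\ell$, the number $x_j^2/\ell$ lies in $[\phi(x_j)/2,2\phi(x_j)]$. At the last level this follows from $1/(2H)<\ell\le1/H$. At the other levels it follows from $\ell>1/H$ and $\ell/2<|x_j|\le\ell$. By Poisson splitting, the numbers of times that $j$ is sampled in round $t$ are independent over all $(t,j)$. They are Poisson, with means in $[\rho\phi(x^{(t)}_j)/100,\rho\phi(x^{(t)}_j)]$.

Thus $\E|S|\le\rho HT$ at the end. Each member of $S$ costs $\tilde O(T)$ time over the whole run. The samplers cost $\tilde O(\sum_\ell(\rho/\ell)(1+\ell\sqrt d))=\tilde O(\rho(H+\sqrt d))$ per round in expectation. The total is $\tilde O(\rho T\sqrt d+\rho HT^2)$, which gives the stated time and support bounds.

Call $j$ \emph{active} in epoch $k\ge1$ if it was sampled by round $\tau_k$. A cubic rule runs in the epoch exactly in this case. The probability of being active is $q_k=1-e^{-\mu}$ for some $\mu\in[\rho a_k/100,\rho a_k]$. With $p_k=\min\{1,\rho a_k\}$, this gives
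\begin{equation}\label{eq:q}
\frac{p_k}{101}\le q_k\le p_k,\qquad \frac1{q_k}-1\le\frac{100}{\rho a_k}.
\end{equation}

\paragraph{Counting epochs.}
Put $a^*=\min\{1,r^2\}H/T$. Call a nonempty epoch $k\ge1$ \emph{kept} if $A^{(t)}_j>a^*$ at its last round $t$. Call $(t,j)$ \emph{regular} if $t$ lies in a kept epoch and is not a checkpoint of $j$, and \emph{exceptional} otherwise. These notions are deterministic. We claim that
\begin{align}
\sum_{t:\,(t,j)\text{ exceptional}}|x^{(t)}_j|&\le2\sqrt B+2r,\label{eq:exc}\\
\sum_{k\text{ kept}}r^2&=O\big(r^2\ln(eT)+B\big),\label{eq:count}\\
\sum_{k\text{ kept}}\min\{r^2,r^{4/3}(1+a_k)^{1/3}\}&=O\big(r^2\ln(eT/H)+B\big).\label{eq:restart}
\end{align}

For~\eqref{eq:exc}, checkpoints contribute at most $\sum_k\sqrt{b_k}\le2\sqrt B$. Every other exceptional round lies in the initial interval of rounds on which $A_j^{(t)}\le a^*$. On that interval, entries of size at least $1/H$ contribute at most $a^*\le r$. The squares of the remaining entries sum to at most $a^*/H$, so these entries contribute at most $\sqrt{Ta^*/H}\le r$.

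For the other two claims we may assume $r>0$. The first kept epoch contributes at most $r^2$. Every later kept epoch has $a_k>a^*$ and falls into one of three classes.
\begin{itemize}
\item At most $1+\log_4(T/H)$ epochs have $a^*<a_k\le\min\{1,r^2\}$.
\item At most $1+\log_4T$ epochs have $1<a_k\le r^2$. By geometric growth, their terms $r^{4/3}(1+a_k)^{1/3}$ sum to $O(r^2)$.
\item Among the epochs with $a_k>r^2$, all but the first have $r^2<a_{k-1}<b_k$. Together they contribute at most $r^2+\sum_kb_k\le r^2+4B/3$.
\end{itemize}
This proves~\eqref{eq:count} and~\eqref{eq:restart}.

\paragraph{A sampled comparator.}
Let $u^{(t)}_j=u_j/q_k$ if $t$ lies in a kept epoch $k$ in which $j$ is active, and $u^{(t)}_j=0$ otherwise. In kept epochs, $\E u^{(t)}_j=u_j$. By convexity, $T\,\Reg(u)\le\Sigma_1+\Sigma_2+\Sigma_3$, where
\begin{align*}
\Sigma_1&=\sum_{t,j}\Big[c_tx^{(t)}_j\big(w^{(t)}_j-u^{(t)}_j\big)+g^{(t)}I^{(t+1)}_j\big(|w^{(t+1)}_j|-|u^{(t)}_j|\big)\Big],\\
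\Sigma_2&=\sum_{t,j}g^{(t)}I^{(t+1)}_j\big(|u^{(t)}_j|-|u_j|\big),\qquad
\Sigma_3=\sum_t\big[h_t(u^{(t)}\cdot x^{(t)})-h_t(u\cdot x^{(t)})\big].
\end{align*}

\paragraph{The sum $\Sigma_1$.}
An epoch in which $j$ is inactive contributes zero. Let $m_k$ be the sum of $(x^{(t)}_j)^2$ over epoch $k$. Then $m_k\le4a_k+1$, so Lemma~\ref{lem:cubic} applies to every active epoch, with $\nu=\eta/p_k$. The restart at the end of the epoch replaces its last penalty term by $-g^{(t)}|u^{(t)}_j|$. That is the least possible value of the term, so the bound remains valid.

Multiply the bound by $q_k$ and use~\eqref{eq:q} and $|u_j|=\eta r$. The expected contribution of a kept epoch is at most
\[
\frac52\eta L^2m_k+q_k\min\Big\{\frac{u_j^2p_k}{q_k^2\eta},\Big(\frac{u_j^4R_0p_k}{q_k^4\eta}\Big)^{1/3}\Big\}
=O\Big(\eta m_k+\eta\min\{r^2,r^{4/3}(1+a_k)^{1/3}\}\Big).
\]
Other epochs have comparator zero and contribute only the first term. Summing with~\eqref{eq:restart} gives $\E\Sigma_1\le O\big(\sqrt T(1+\|u\|_2^2\ln(eT/H))\big)$.

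\paragraph{The sum $\Sigma_2$.}
Terms outside kept epochs are nonpositive. In a kept epoch, either $j$ is inactive and $I^{(t+1)}_j=1$, or it is active and $|u^{(t)}_j|\ge|u_j|$. In both cases the term is at most $g^{(t)}(|u^{(t)}_j|-|u_j|)$, which has mean zero. Hence $\E\Sigma_2\le0$.

\paragraph{The sum $\Sigma_3$.}
Write $(u^{(t)}-u)\cdot x^{(t)}=Z_t+X_t$, where $Z_t$ collects the regular pairs and $X_t$ the exceptional ones. Since $\E|u^{(t)}_j-u_j|\le2|u_j|$, \eqref{eq:exc} and Cauchy--Schwarz give
\[
\sum_t\E|X_t|\le4\sqrt T\big(\|u\|_2+\|u\|_2^2\big).
\]
The summands of $Z_t$ are independent and have mean zero. The squares of the regular entries of epoch $k$ sum to at most $4a_k$. By~\eqref{eq:q} and~\eqref{eq:count},
\[
\sum_t\E Z_t^2\le\sum_j\sum_{k\text{ kept}}\frac{400u_j^2}\rho=O\Big(\frac{1+\|u\|_2^2\ln(eT)}{\rho}\Big).
\]
Removing $X_t$ changes the loss by at most $L|X_t|$. The function $h_t$ and the point $z=u\cdot x^{(t)}$ are deterministic. So for a smooth loss, $\E h_t(z+Z_t)-h_t(z)\le\frac\beta2\E Z_t^2$. Without smoothness, these differences sum to at most $L(T\sum_t\E Z_t^2)^{1/2}$. With the respective choices of $\rho$, both cases give $\E\Sigma_3\le O(\sqrt T(1+\|u\|_2^2))$. Adding the three bounds and dividing by $T$ completes the proof. \qed

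\subsection{Proof of Theorem~\ref{thm:lower}}
All three parts use one family of instances. Fix $4\le m\le T$, $\alpha=m^{-1/2}$ and $\kappa\in\{1/2,1\}$. Split the rounds into $m$ consecutive blocks of length at most $2T/m$. Give the blocks distinct, uniformly random indices $J_1,\dots,J_m\in\{2,\dots,d\}$. Each round independently receives a uniform sign $\sigma_t$ and, independently, is a \emph{test} with probability $\kappa$. In a block with index $J$, let
\[
x^{(t)}=\begin{cases}\frac12\sigma_te_J&\text{in a test},\\[2pt] \frac12\sigma_te_J+\frac12(1-\sigma_t\alpha)e_1&\text{otherwise.}\end{cases}
\]
These vectors have norm at most $1$. The label of a round may depend on its sign, its type, its prediction and fresh coins, but not otherwise on the indices. An \emph{error} is a test with $\sigma_t\tilde y^{(t)}\le0$.

\begin{lemma}\label{lem:signs}
If $Q\le m\sqrt d/1600$, the expected number of errors is at least $(\kappa/2-1/8)T$. For a classical learner, the same holds if $Q\le md/1600$.
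\end{lemma}
\begin{proof}
Fix block $i$ and condition on everything before it. Its index $J$ is uniform on at least $d-m\ge d/2$ values. Modify the learner so that, instead of making more than $q=\lfloor\sqrt d/50\rfloor$ queries in this block, it predicts $0$ for the rest of the block.

In the \emph{null experiment}, delete the term $\frac12\sigma_te_J$ from the examples of this block and keep the label rule. This experiment does not depend on $J$. In a test, the prediction is independent of $\sigma_t$. So each round is an error with probability at least $\kappa/2$.

We compare the experiments by the hybrid argument of~\cite{BBBV97}. Fix the signs, types and coins, and purify the interaction. Let $\psi_k$ be the state before the $k$-th query of the null experiment, and let $\Pi_J$ project onto query index $J$. The oracles of the two experiments agree off this index, so their final states are within $2\sum_{k\le q}\|\Pi_J\psi_k\|$ of each other. Since $\sum_J\|\Pi_J\psi_k\|^2\le1$, the mean of this distance over $J$ is at most $2q\sqrt{2/d}<1/16$. In the real experiment, the modified learner thus errs in each round of the block with probability at least $\kappa/2-1/16$.

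If the original learner makes $Q_i$ queries in the block in expectation, the modification takes effect with probability at most $50Q_i/\sqrt d$. Summing over the blocks, the expected number of errors is at least
\[
\Big(\frac\kappa2-\frac1{16}\Big)T-\frac{2T}m\cdot\frac{50Q}{\sqrt d}\ge\Big(\frac\kappa2-\frac18\Big)T .
\]
For a classical learner, take $q=\lfloor d/50\rfloor$. The two experiments coincide unless the null experiment queries index $J$, which has probability at most $2q/d<1/16$.
\end{proof}

It remains to choose labels for which small regret forces fewer errors than this. In parts (i) and (ii), take $\kappa=1$ and $u=\alpha\sum_ie_{J_i}$, and write $z_t=u\cdot x^{(t)}=\sigma_t\alpha/2$.

\paragraph{Part (i).}
Let $m=\lfloor(600\epsilon)^{-2}\rfloor$, so that $\alpha\ge600\epsilon$. Set $y^{(t)}=1$ if $\tilde y^{(t)}\le z_t$, and $y^{(t)}=-1$ otherwise. Since $|z_t|\le1/2$, each of the losses satisfies $-y^{(t)}h_t'(z_t)\ge1/3$. Convexity gives $h_t(\tilde y^{(t)})-h_t(z_t)\ge|\tilde y^{(t)}-z_t|/3$. So every round has nonnegative regret, and an error costs at least $\alpha/6\ge100\epsilon$. With probability at least $2/3$ there are therefore at most $T/100$ errors. Their expected number is at most $T/3+T/100<3T/8$, and Lemma~\ref{lem:signs} gives $Q>m\sqrt d/1600$.

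\paragraph{Part (ii).}
Let $m=\lfloor1/(200\epsilon)\rfloor$. For least squares, set $y^{(t)}=z_t$. The comparator has zero loss, and an error costs at least $\alpha^2/4$.

For logistic regression, let $y^{(t)}=1$ with probability $s(z_t)$, where $s(z)=1/(1+e^{-z})$. Conditional on $z_t$ and the prediction, the expected excess loss is the relative entropy of the Bernoulli laws with means $s(z_t)$ and $s(\tilde y^{(t)})$. It is nonnegative. On an error, Pinsker's inequality bounds it below by $2(s(z_t)-1/2)^2\ge2(z_t/5)^2=\alpha^2/50$.

In both cases the whole sequence can be drawn in advance. If the expected number of errors were at least $3T/8$, the expected regret would be at least $3/(400m)>\epsilon$. Lemma~\ref{lem:signs} again gives $Q>m\sqrt d/1600$.

\paragraph{Part (iii).}
Take $m$ as in (i), $\kappa=1/2$, and $u=2e_1+2\alpha\sum_ie_{J_i}$, which has norm $\sqrt8$. In tests the label is a uniform sign, and $u\cdot x^{(t)}=\sigma_t\alpha$ minimizes the expected hinge loss. In other rounds the label is $1$ with probability $3/4$. There $u\cdot x^{(t)}=1$, and a value $z$ has expected excess loss at least $|z-1|/4$.

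The vector $w=w^{(t)}$ is independent of the current sign, type and label. On the two possible non-test examples it takes the values $z_\pm=((1\mp\alpha)w_1\pm w_J)/2$, and
\[
w_J-2\alpha=(1+\alpha)(z_+-1)-(1-\alpha)(z_--1).
\]
Its conditional expected excess loss is thus at least $(|z_+-1|+|z_--1|)/16\ge|w_J-2\alpha|/32$. So the expected number of rounds with $w^{(t)}_J\le\alpha$ is at most $32\epsilon T/\alpha\le32T/600$. In any other test, $\sigma_tw^{(t)}\cdot x^{(t)}>\alpha/2>\epsilon$, and an error requires $|\tilde y^{(t)}-w^{(t)}\cdot x^{(t)}|>\epsilon$. The expected number of errors is therefore at most $(32/600+1/100)T<T/8$. Lemma~\ref{lem:signs} gives $Q>m\sqrt d/1600$.

In all three parts, the classical statement follows from the classical case of Lemma~\ref{lem:signs}. \qed

\end{document}
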